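# SLICE CONVERGENCE OF SUMS WITHOUT CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* We say that a sequence of proper lsc convex functions on a Banach space converges stably if it still slice converges after we add any fixed function of this kind that leaves the limit proper. We show that, in every Banach space, the sum of two stably convergent sequences converges stably whenever the domains of the limits have a common point. The same statement for nets holds only in reflexive spaces. The proof uses an intersection theorem for closed convex sets in place of weak compactness. We also determine the limits for which slice and pointwise convergence imply stable convergence, and we give an application to saddle points in convex programming.

*Mathematics Subject Classification.* 49J45, 46B10, 90C25, 54B20.

*Key words and phrases.* Slice topology, sums of convex functions, constraint qualification, convex series, reflexivity, saddle points.

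• **Introduction.** A convex optimization problem is usually assembled from several pieces, such as an objective, constraints and penalty terms, and each piece is approximated in its own way. In the simplest case we have two convex functions $f$ and $g$ on a Banach space $X$, and we replace
$$\inf_{x\in X}\{f(x)+g(x)\}\qquad\text{by}\qquad \inf_{x\in X}\{f_n(x)+g_n(x)\}.$$
When $X$ is not reflexive, a standard tool for studying such approximations is slice convergence, due to Sonntag and Zălinescu [12] and Beer [4]. Bagh [3] uses it to approximate saddle points of Lagrangians. The applications given there depend on passing from the slice convergence of the pieces to that of their sum.

There are two ways of doing this. The first is to link the two sequences by a qualification condition. This is the approach of Lahrache [9], of Theorem 2.5 in [3], and of the later work of Wenczel and Eberhard [13], Penot and Zălinescu [10], and El Hajioui and Mentagui [6]. The second is to require more of each sequence separately. In a reflexive space it is enough to add pointwise convergence, as in the theory of $\Gamma$-limits (Chapter 6 of [5]).

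Corollaries 2.7 and 2.8 of [3] claim the second result for every Banach space, but the claim is not correct. In $\ell_1$, let $B$ be the positive cone and let
$$A_n=\Big\{x:\sum_k \frac{x_k}{k}\le \frac1n\Big\},\qquad A=\Big\{x:\sum_k \frac{x_k}{k}\le 0\Big\}.\tag{0.1}$$
The indicator functions of $A_n$ converge to that of $A$ both pointwise and in the slice topology. Yet $A\cap B=\{0\}$, while $A_n\cap B$ contains the $n$th unit vector. Thus $A_n\cap B$ always meets the unit simplex, which is at distance one from $A\cap B$.

This raises a question that we have not found in the literature. *What must be required of each sequence separately in order that sums slice converge in every Banach space?* One requirement is unavoidable if constant sequences are to be allowed: $f_n+h$ must slice converge to $f+h$ for every fixed proper lsc convex $h$ with $f+h$ proper. We call this *stable convergence*. Our main result, Theorem 2.5, is that nothing more is needed. If $f_n$ and $g_n$ converge stably and $f+g$ is proper, then $f_n+g_n$ converges stably.

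A companion result, Corollary 2.7, needs no new terminology. For proper lsc convex functions on a Banach space, if
$$\inf_C f_n\to\inf_C f\quad\text{and}\quad \inf_C g_n\to\inf_C g$$
for every closed bounded convex set $C$, then $\inf_C(f_n+g_n)\to\inf_C(f+g)$ for every such $C$.

Both results are special to sequences. We show that they fail for nets in every nonreflexive space, so they cannot be obtained from the continuity of addition. Their source is the intersection theorem of Section 1. It is in the spirit of the lemmas of Mazur and Pták [11], but it produces an exact common point rather than an approximate one. Section 2 contains the sum theorems. In Section 3 we treat nets and determine when slice and pointwise convergence do suffice. In Section 4 we apply the results to convex programming.

• **Preliminaries.** Throughout, $X$ is a real Banach space with closed unit ball $\mathcal B$, and $\mathcal E(X)$ is the set of proper lsc convex functions on $X$. We write $\delta_C$ for the indicator function of $C$ and $f\# g$ for the epi-sum. Unlike [3], we regard $f^{**}$ as a function on $X^{**}$. Its epigraph is the weak\* closure of $\operatorname{epi}f$. The weak\* closure of $C\subset X$ in $X^{**}$ is denoted by $\overline C^{\,*}$.

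The slice topology on $\mathcal E(X)$ is the weakest one for which the gap between $\operatorname{epi}f$ and each nonempty closed bounded convex subset of $X\times\mathbb R$ depends continuously on $f$. We use the following description.

**Theorem 0.1.** [Ch. 8 in [4]] *A net $f_\nu$ in $\mathcal E(X)$ slice converges to $f\in\mathcal E(X)$ if and only if the following hold:*

(R) *for all $x\in X$, $\alpha>f(x)$ and $\varepsilon>0$, eventually there is an $x'$ with $\|x'-x\|<\varepsilon$ and $f_\nu(x')<\alpha$;*

(L) *for all $x^*\in X^*$, $\eta>f^*(x^*)$ and $\rho>0$, eventually $f_\nu\ge x^*-\eta$ on $\rho\mathcal B$.*

Pointwise convergence on $\operatorname{dom}f$ implies (R). The next result is due to Kadec and Pełczyński.

**Theorem 0.2.** [Theorem 1.5.6 in [1]] *A bounded sequence in a Banach space that has no weakly convergent subsequence has a basic subsequence.*

For $M\subset\mathbb N$, let $\Delta(M)$ be the set of $t\in\ell_1$ that vanish off $M$ and satisfy $t_k\ge0$ and $\sum t_k=1$. A bounded set $W$ is *$\sigma$-convex* if $\sum t_kw_k\in W$ whenever $w_k\in W$ and $t\in\Delta(\mathbb N)$. Closed bounded convex sets are $\sigma$-convex. Linear combinations of two $\sigma$-convex sets, and the convex hull of their union, are again $\sigma$-convex. We also note that $\operatorname{co}(C\cup\{a\})$ is closed when $C$ is closed, bounded and convex.

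**Theorem 0.3.** [7] *A $\sigma$-convex subset of a Banach space has the same interior as its closure.*

**Theorem 0.4.** [2] *Let $f,g\in\mathcal E(X)$ satisfy*
$$\bigcup_{s>0}s(\operatorname{dom}f-\operatorname{dom}g)=X.\tag{Q}$$
*Then $(f+g)^*=f^*\#g^*$, and consequently*
$$(f+g)^{**}=f^{**}+g^{**}\quad\text{on }X^{**}.\tag{0.2}$$

Without (Q), if $f+g$ is proper, we still have $f^*\#g^*\ge(f+g)^*$ and $f^{**}+g^{**}=(f^*\#g^*)^*\le(f+g)^{**}$. See [14] for more on formula (0.2).

**1. An intersection theorem.** We say that a closed convex set $A\subset X$ is *large* for a bounded sequence $(x_k)$ if
$$A\cap\overline{\operatorname{co}}\{x_k:k\in M\}\ne\emptyset\quad\text{for every infinite }M\subset\mathbb N.$$
A set that is large for a sequence is large for its subsequences. In this section we show that the intersection of two large sets is large. We need two lemmas, the first of which is standard.

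**Lemma 1.1.** *Let $(x_k)$ be bounded, with no weakly convergent subsequence. After passing to a subsequence, we have for every nonempty $M\subset\mathbb N$*
$$\overline{\operatorname{co}}\{x_k:k\in M\}=\Big\{\sum t_kx_k:t\in\Delta(M)\Big\}.$$

*Proof.* By Theorem 0.2 we may assume that $(x_k,1)$ is a basic sequence in $X\times\mathbb R$. If $x$ belongs to the left side, then $(x,1)$ is a limit of convex combinations of the $(x_k,1)$ with $k\in M$. The coefficient functionals are continuous, so $(x,1)=\sum t_k(x_k,1)$ with $t_k\ge0$ and $t_k=0$ off $M$. The last coordinate gives $\sum t_k=1$. The other inclusion is clear. $\square$

The second lemma is the heart of the paper. A gliding hump argument shows that two large subsets of the simplex automatically satisfy a qualification condition on some tail.

**Lemma 1.2.** *Let $A$ and $B$ be closed convex subsets of $\Delta(\mathbb N)$, each of which meets $\Delta(M)$ for every infinite $M$. Then $A\cap B\neq\emptyset$.*

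*Proof.* For $N\in\mathbb N$, put $J_N=\{k:k>N\}$ and
$$A_N=A\cap\Delta(J_N),\qquad B_N=B\cap\Delta(J_N),\qquad W_N=\operatorname{co}(A_N\cup(-B_N)).$$
For $\phi\in\ell_\infty(J_N)$, let $q_N(\phi)=\sup\{\langle w,\phi\rangle:w\in W_N\}$. We first observe that
$$|\phi_k|\le q_N(\phi)\quad\text{for all but finitely many }k.\tag{1.1}$$
Indeed, if $\phi_k>q_N(\phi)$ on an infinite set $M\subset J_N$, then any $a\in A\cap\Delta(M)$ satisfies $\langle a,\phi\rangle>q_N(\phi)$, which is impossible. The same argument with $B$ applies to $-\phi_k$.

Step 1: There is an $N$ such that $q_N(\phi)>0$ for every $\phi\ne0$.

Suppose not. By (1.1), a vector $\phi$ with $q_N(\phi)\le0$ has finite support. Hence there are $N_1<N_2<\cdots$ and nonzero vectors $\phi^j$, supported in $(N_j,N_{j+1}]$, with $q_{N_j}(\phi^j)\le0$. Choose $k_j$ in the support of $\phi^j$. Exchanging $A$ with $B$ and $\phi^j$ with $-\phi^j$ if necessary, we may assume that $\phi^j_{k_j}>0$ for all $j$ in an infinite set $I$.

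Take $a\in A\cap\Delta(\{k_j:j\in I\})$, and let $j$ be the first index in $I$ with $a_{k_j}>0$. Then $a\in A_{N_j}$ and $\langle a,\phi^j\rangle=a_{k_j}\phi^j_{k_j}>0$, a contradiction.

Step 2: For this $N$, there is a $\delta>0$ such that $q_N(\phi)\ge\delta\|\phi\|_\infty$ for all $\phi$.

Otherwise there are $\phi^j$ of norm one with $q_N(\phi^j)\to0$. Since $q_N$ is weak\* lsc, Step 1 shows that $0$ is the only weak\* cluster point of $(\phi^j)$. Thus $\phi^j\to0$ coordinatewise.

Choose $k_j$ with $|\phi^j_{k_j}|>1/2$. Then $k_j\to\infty$, and as before we may assume that $\phi^j_{k_j}>1/2$. Passing to a subsequence, we arrange that the $k_j$ increase and that
$$q_N(\phi^j)\le2^{-j-3},\qquad|\phi^j_{k_i}|\le2^{-j-3}\quad(i\ne j).$$
For $i<j$ this uses coordinatewise convergence, and for $i>j$ it uses (1.1). Now take $a\in A\cap\Delta(\{k_1,k_2,\dots\})$. For every $j$,
$$\tfrac12a_{k_j}-2^{-j-3}\le\langle a,\phi^j\rangle\le2^{-j-3}.$$
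Hence $1=\sum_ja_{k_j}\le\sum_j2^{-j-1}=1/2$, a contradiction.

Step 3: The sets meet.

By Step 2 and the Hahn–Banach theorem, the closure of $W_N$ contains a ball about the origin of $\ell_1(J_N)$. Since $W_N$ is $\sigma$-convex, Theorem 0.3 gives $0\in W_N$. Thus $\lambda a=(1-\lambda)b$ for some $a\in A_N$, $b\in B_N$ and $\lambda\in[0,1]$. Summing the coordinates gives $\lambda=1/2$, and so $a=b$. $\square$

**Theorem 1.3.** *Let $(x_k)$ be a bounded sequence in a Banach space. If finitely many closed convex sets are large for $(x_k)$, then so is their intersection.*

*Proof.* It suffices to consider two large sets $A$ and $B$ and to find a point of $A\cap B$ in $\overline{\operatorname{co}}\{x_k\}$, since the same argument then applies to every subsequence.

Suppose that a subsequence converges weakly to $x$. If $x\notin A$, some closed half-space misses $A$ and contains a tail of this subsequence, which contradicts largeness. Hence $x\in A$. Likewise $x\in B$, and $x\in\overline{\operatorname{co}}\{x_k\}$.

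Otherwise pass to the subsequence of Lemma 1.1, and define the bounded operator $T:\ell_1\to X$ by $Tt=\sum t_kx_k$. The sets $T^{-1}(A)\cap\Delta(\mathbb N)$ and $T^{-1}(B)\cap\Delta(\mathbb N)$ satisfy the assumptions of Lemma 1.2. If $t$ belongs to both, then $Tt$ is the required point. $\square$

**2. Stable convergence.** Let $f\in\mathcal E(X)$. We call $h\in\mathcal E(X)$ *admissible* for $f$ if $\operatorname{dom}f\cap\operatorname{dom}h\ne\emptyset$.

A net $f_\nu$ in $\mathcal E(X)$ *converges stably* to $f$ if, for every admissible $h$, the functions $f_\nu+h$ are eventually proper and slice converge to $f+h$. It is *lower stable at $f$* if, for every admissible $h$, the net $f_\nu+h$ satisfies (L) with respect to $f+h$. The second definition, like (L) itself, makes sense for arbitrary functions $f_\nu$ with values in $(-\infty,+\infty]$. We allow such functions in Lemmas 2.1–2.3 and Theorem 2.4. The limits always belong to $\mathcal E(X)$.

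Theorem 0.1, applied in one direction with $h=\delta_{\{x\}}$, shows that for nets in $\mathcal E(X)$
$$f_\nu\to f\text{ stably}\iff f_\nu\text{ is lower stable at }f\text{ and }f_\nu\to f\text{ pointwise on }\operatorname{dom}f.\tag{2.1}$$

For sequences, we will show that lower stability is equivalent to the following condition.

(S) *Whenever $n_1<n_2<\cdots$, $(x_k)$ is bounded, $f_{n_k}(x_k)\le\alpha\in\mathbb R$ for all $k$, $a\in\operatorname{dom}f$ and $0<\theta<1$, we have*
$$\inf\big\{f(\theta a+(1-\theta)x):x\in\overline{\operatorname{co}}\{x_k\}\big\}\le\theta f(a)+(1-\theta)\alpha.$$

In verifying this inequality we may pass to subsequences of $(x_k)$. By convexity, the constant sequence $f_n=f$ satisfies (S).

**Lemma 2.1.** *Condition (S) implies (L).*

*Proof.* If (L) fails, there are $x^*$, $\eta>f^*(x^*)$ and a bounded sequence with $f_{n_k}(x_k)<\langle x_k,x^*\rangle-\eta$. Choose $\varepsilon>0$ with $2\varepsilon<\eta-f^*(x^*)$. We may assume that $|\langle x_k,x^*\rangle-c|\le\varepsilon$ for some $c$ and all $k$. From (S) and the inequality $f\ge x^*-f^*(x^*)$ we get
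$$\theta\langle a,x^*\rangle+(1-\theta)(c-\varepsilon)-f^*(x^*)\le\theta f(a)+(1-\theta)(c+\varepsilon-\eta).$$
Letting $\theta\to0$ gives $\eta\le f^*(x^*)+2\varepsilon$, a contradiction. $\square$

**Lemma 2.2.** *For $i=0,\dots,m$, let $f^i_n$ satisfy (S) with respect to $f^i$, and let $a\in\bigcap_i\operatorname{dom}f^i$.*

(i) *Let $(x_k)$ be bounded, with $f^i_{n_k}(x_k)\le\alpha_i$ for all $i$ and $k$. For $0<\theta<1$ and $\varepsilon>0$ there is an $x\in\overline{\operatorname{co}}\{x_k\}$ such that*
$$f^i(\theta a+(1-\theta)x)\le\theta f^i(a)+(1-\theta)\alpha_i+\varepsilon\qquad(i=0,\dots,m).\tag{2.2}$$

(ii) *The sequences $\sum_if^i_n$ and $\max_if^i_n$ satisfy (S) with respect to $\sum_if^i$ and $\max_if^i$.*

*Proof.* For each $i$, the points $x$ that satisfy the $i$th inequality in (2.2) form a closed convex set. Condition (S), applied to every subsequence, says that this set is large for $(x_k)$. Theorem 1.3 gives (i).

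For (ii), let $(x_k)$ be bounded with $\sum_if^i_{n_k}(x_k)\le\alpha$. By Lemma 2.1 each sequence $f^i_{n_k}(x_k)$ is bounded below, and hence bounded. Passing to a subsequence, we find $\alpha_i$ with $f^i_{n_k}(x_k)\le\alpha_i$ and $\sum\alpha_i\le\alpha+\varepsilon$. Adding the inequalities (2.2) and letting $\varepsilon\to0$ gives (S) for the sum. For the maximum, take every $\alpha_i$ equal to $\alpha$. $\square$

**Lemma 2.3.** *Suppose that*
$$\liminf_n\ \inf_C\,(f_n-x^*)\ge\inf_C\,(f-x^*)\tag{2.3}$$
*for every $x^*\in X^*$ and every closed bounded convex set $C$ that meets $\operatorname{dom}f$. Then (S) holds.*

*Proof.* Let $x_k$, $\alpha$, $a$ and $\theta$ be as in (S). After a translation, $a=0$.

If $x_k\to0$ weakly, then $C=\overline{\operatorname{co}}\{x_k\}$ contains $0$. By (2.3) we have $\inf_Cf\le\alpha$, and the inequality in (S) follows by convexity.

Otherwise we may assume that $\langle x_k,x^*\rangle\to1$ for some $x^*$. Fix $\varepsilon>0$. Given $\lambda>0$, let $D$ be the closed convex hull of a tail of $(x_k)$, chosen so that $x^*\le1+\varepsilon/\lambda$ on $D$. Put $C=\operatorname{co}(D\cup\{0\})$. By (2.3),
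$$\inf_C(f-\lambda x^*)\le\alpha-\lambda.$$
Hence there are $t_\lambda\in[0,1]$ and $z_\lambda\in D$ with
$$f(t_\lambda z_\lambda)\le\alpha+2\varepsilon-\lambda(1-t_\lambda).$$
Since $f$ is bounded below on bounded sets, $t_\lambda\to1$ as $\lambda\to\infty$. For large $\lambda$ we thus have $s_\lambda=(1-\theta)/t_\lambda\in(0,1)$, and convexity gives
$$f((1-\theta)z_\lambda)\le(1-s_\lambda)f(0)+s_\lambda(\alpha+2\varepsilon).$$
Let $\lambda\to\infty$ and then $\varepsilon\to0$. $\square$

**Theorem 2.4.** *For a sequence $f_n$ and $f\in\mathcal E(X)$, the following are equivalent:*

(i) *$f_n$ is lower stable at $f$;*

(ii) *inequality (2.3) holds for every $x^*$ and every closed bounded convex $C$ that meets $\operatorname{dom}f$;*

(iii) *condition (S) holds.*

*Proof.* Condition (L) for $f_n+\delta_C$ shows that (i) implies (ii). Lemma 2.3 shows that (ii) implies (iii). Assume (iii), and let $h$ be admissible. The constant sequence $h$ satisfies (S), so $f_n+h$ satisfies (S) by Lemma 2.2. It then satisfies (L) by Lemma 2.1. $\square$

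We can now prove our main result.

**Theorem 2.5.** *Let $X$ be any Banach space. Let $f_n$ and $g_n$ be sequences in $\mathcal E(X)$, and let $f,g\in\mathcal E(X)$ with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$.*

(i) *If $f_n$ and $g_n$ are lower stable at $f$ and $g$, then $f_n+g_n$ is lower stable at $f+g$. In particular, it slice converges to $f+g$ if and only if it satisfies (R).*

(ii) *If $f_n$ and $g_n$ converge stably to $f$ and $g$, then $f_n+g_n$ is eventually proper and converges stably to $f+g$.*

*Both statements also hold with the maximum in place of the sum.*

*Proof.* Part (i) follows from Theorem 2.4, Lemma 2.2(ii) and Theorem 0.1. Part (ii) follows from (i) and (2.1), since pointwise convergence on $\operatorname{dom}f\cap\operatorname{dom}g$ passes to sums and maxima. $\square$

**Corollary 2.6.** *Consider the notions of convergence for sequences in $\mathcal E(X)$ with the following three properties: constant sequences converge to their value; convergence implies slice convergence; and convergence passes to sums whenever the sum of the limits is proper. Stable convergence is the weakest of these notions.*

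*Proof.* It has the three properties by Theorem 2.5. Any notion that has them implies stable convergence, as we see by adding constant sequences. $\square$

In the next result the domains of the limits need not meet, and the infima may be $+\infty$.

**Corollary 2.7.** *Let $f_n,g_n,f,g\in\mathcal E(X)$. Suppose that $\inf_Cf_n\to\inf_Cf$ and $\inf_Cg_n\to\inf_Cg$ for every closed bounded convex set $C$. Then $\inf_C(f_n+g_n)\to\inf_C(f+g)$ for every such $C$.*

*Proof.* Singletons give pointwise convergence, so $\limsup_n\inf_C(f_n+g_n)\le\inf_C(f+g)$.

For the other inequality, let $x_k\in C$ satisfy $(f_{n_k}+g_{n_k})(x_k)\le\gamma$, and let $\varepsilon>0$. Both summands are bounded below, since $\inf_Cf$ and $\inf_Cg$ exceed $-\infty$. We may therefore assume that $f_{n_k}(x_k)\le\alpha$ and $g_{n_k}(x_k)\le\beta$, where $\alpha+\beta\le\gamma+\varepsilon$. Our assumption, applied to the closed convex hulls of subsequences, shows that $\{f\le\alpha+\varepsilon\}$ and $\{g\le\beta+\varepsilon\}$ are large for $(x_k)$. By Theorem 1.3 they have a common point in $C$. Hence $\inf_C(f+g)\le\gamma+3\varepsilon$. $\square$

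REMARKS. Stable convergence includes pointwise convergence on the domain of the limit. Theorem 2.5(ii) therefore does not contain the sum theorems that assume a qualification condition; it applies where they are silent. Lower stability is less demanding. For instance, it holds whenever $f_n\ge f$, as is the case for internal approximations.

Stability depends on the approximation and not only on the limit. Let $\mathcal B$ be the unit ball of $c_0$, and consider two sequences of sets that decrease to $\mathcal B$.

(a) The indicator functions of $C_n=\{x:|x(j)|\le1\text{ for }j\le n\}$ converge stably to $\delta_{\mathcal B}$. To check (S), let $x_k\in C_{n_k}$ with $\|x_k\|\le R$, and let $a\in\mathcal B$. Pass to a subsequence such that $|a(j)|\le1/2$ for $j>n_1$ and $|x_k(j)|\le1$ for $j>n_{k+1}$. The average $x$ of the first $m$ terms satisfies $|x(j)|\le1$ for $j\le n_1$ and $|x(j)|\le1+R/m$ for all $j$. Thus $\theta a+(1-\theta)x\in\mathcal B$ for large $m$.

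(b) The indicator functions of $(1+1/n)\mathcal B$ do not converge stably, although the sets converge in the Hausdorff distance. Take $a=e_1$ and $x_k=e_1/k+e_1+\dots+e_k$. Every $x\in\overline{\operatorname{co}}\{x_k\}$ satisfies $x(1)-1\ge(1-x(j))/j$ for $j\ge2$. Since $x(j)\to0$, we get $x(1)>1$, and (S) fails.

**3. The role of reflexivity.** We first explain example (0.1). Step 2 of the proof of Theorem 2.5 in [3] identifies $(f+g)^*$ with the norm closure of $f^*\#g^*$, whereas in general it is the weak\* closure. The two closures agree exactly when (0.2) holds. Part (i) of the next proposition is the argument of [3] with this assumption made explicit.

We use the Lipschitz regularizations $f_{[n]}=f\# n\|\cdot\|$. They are finite and continuous for large $n$, and they increase pointwise to $f$. They also slice converge to $f$, because $f_{[n]}\ge x^*-f^*(x^*)$ when $n\ge\|x^*\|$.

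**Proposition 3.1.** *Let $f,g\in\mathcal E(X)$ with $f+g$ proper.*

(i) *Suppose that (0.2) holds. If the nets $f_\nu$ and $g_\nu$ satisfy (L) with respect to $f$ and $g$, then $f_\nu+g_\nu$ satisfies (L) with respect to $f+g$.*

(ii) *If $f_{[n]}+g$ slice converges to $f+g$, then (0.2) holds.*

*Proof.* (i) By (0.2), the convex functions $f^*\#g^*$ and $(f+g)^*$ have the same conjugate on $X^{**}$. The second is therefore the norm-lsc hull of the first. Given $\eta>(f+g)^*(x^*)$ and $\rho>0$, we can thus find $\varepsilon>0$ and $u^*,v^*\in X^*$ with
$$\rho\|u^*+v^*-x^*\|<\varepsilon,\qquad f^*(u^*)+g^*(v^*)<\eta-3\varepsilon.$$
Eventually $f_\nu\ge u^*-f^*(u^*)-\varepsilon$ and $g_\nu\ge v^*-g^*(v^*)-\varepsilon$ on $\rho\mathcal B$. Adding these gives $f_\nu+g_\nu\ge x^*-\eta$ there.

(ii) Let $x^{**}\in X^{**}$ and $\eta>(f+g)^*(x^*)$. Choose $\rho>\|x^{**}\|$ so that $\operatorname{dom}g$ meets the interior of $\rho\mathcal B$. For large $n$, (L) gives $f_{[n]}+g+\delta_{\rho\mathcal B}\ge x^*-\eta$. Taking biconjugates and using Theorem 0.4 twice, we obtain
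$$f^{**}(x^{**})+g^{**}(x^{**})\ge f_{[n]}^{**}(x^{**})+g^{**}(x^{**})\ge\langle x^{**},x^*\rangle-\eta.$$
The supremum over $x^*$ and $\eta$ gives (0.2). $\square$

There are two familiar reasons for (0.2), namely a qualification condition and weak compactness. If we look only at the limit $f$, there is no third.

**Theorem 3.2.** *For $f\in\mathcal E(X)$, the following are equivalent:*

(i) *every sequence in $\mathcal E(X)$ that converges to $f$ pointwise and in the slice topology converges stably;*

(ii) *for every admissible $g$, either (Q) holds or $\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**}\subset X$.*

*In particular, (i) holds if $\operatorname{dom}f$ is open or if $\operatorname{dom}f^{**}\subset X$.*

*Proof.* Either alternative in (ii) implies (0.2). For the second one, note that both sides of (0.2) equal $f+g$ on $X$ and $+\infty$ off $X$. Hence (ii) implies (i) by Proposition 3.1(i) and (2.1).

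Now let $g$ be admissible and violate both alternatives. Fix $a\in\operatorname{dom}f\cap\operatorname{dom}g$. There is a $w$ such that $sw\notin\operatorname{dom}f-\operatorname{dom}g$ for all $s>0$. There is also an $x^{**}\in\operatorname{dom}f^{**}\cap\operatorname{dom}g^{**}$ at distance $d>0$ from $X$. Theorem 0.4, applied to $f+\delta_{m\mathcal B}$ and $g+\delta_{m\mathcal B}$, shows that for large $m$ the point $x^{**}$ lies in the weak\* closures of both
$$U=\{f\le m\}\cap m\mathcal B\qquad\text{and}\qquad V=\{g\le m\}\cap m\mathcal B.$$

We choose $x_k^*$ and $z_k$ inductively. Let $x_k^*$ have norm at most one, vanish at $z_1,\dots,z_{k-1}$, and satisfy $\langle x^{**},x_k^*\rangle>d/2$. The convex set
$$V_k=\{z\in V:\langle z,x_i^*\rangle>d/2\text{ for }i\le k\}$$
has $x^{**}$ in its weak\* closure. Hence $0$ lies in the weak closure of $V_k-U$, and so in its norm closure. Choose $z_k\in V_k$ with $\operatorname{dist}(z_k,U)<1/k$.

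A weak limit $z$ of a subsequence of $(z_k)$ would satisfy $\langle z,x_i^*\rangle\ge d/2$ for all $i$. But $x_i^*\to0$ pointwise on the closed span of the $z_k$, so there is no such limit.

Put $y_k=z_k+w/k$, pass to the subsequence of Lemma 1.1, and let $C=\operatorname{co}(\overline{\operatorname{co}}\{y_k\}\cup\{a\})$. Every point of $C$ other than $a$ has the form $z+sw$ with $z\in\operatorname{dom}g$ and $s>0$. Therefore $C\cap\operatorname{dom}f=\{a\}$. On the other hand, $(y_k)$ has a weak\* cluster point outside $X$, and this point belongs to $\overline C^{\,*}\cap\overline U^{\,*}$. Thus (0.2) fails for the pair $f,\delta_C$. By Proposition 3.1(ii), $f_{[n]}$ does not converge stably. $\square$

We turn to nets. The sets $A$ and $A'$ below are modelled on Klee's examples of convex sets that cannot be separated [8].

**Lemma 3.3.** *Let $X$ be nonreflexive. There are closed bounded convex sets $A$ and $A'$, and nets of closed bounded convex sets $A_\nu\supset A$ and $A'_\nu\supset A'$, with the following properties.*

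(i) *$A\cap A'$ is nonempty and compact, and $\overline A^{\,*}\cap\overline{A'}^{\,*}\not\subset X$.*

(ii) *Every closed bounded convex set that misses $A$ eventually misses $A_\nu$, and the same holds for $A'$ and $A'_\nu$.*

(iii) *Some closed bounded convex set at a positive distance from $A\cap A'$ meets every $A_\nu\cap A'_\nu$.*

*Proof.* By the Eberlein–Šmulian theorem and Theorem 0.2, $\mathcal B$ contains a basic sequence $(e_k)$ with no weakly convergent subsequence. It suffices to work in its closed span $Z$. Put $w=\sum_k2^{-k}e_{2k-1}$ and
$$Q=\Big\{\sum q_ke_k:|q_k|\le2^{-k}\Big\},\quad D=\Big\{\sum t_ke_{2k}\Big\},\quad D'=\Big\{\sum t_k\Big(e_{2k}+\frac wk\Big)\Big\},$$
where $t_k\ge0$ and $\sum t_k\le1$. The set $Q$ is compact. The sets $D$ and $D'$ are closed, because the coefficient functionals are continuous and $\sum t_k/k$ is continuous under coordinatewise convergence of such $t$. Hence $A=D+Q$ and $A'=D'+Q$ are closed, bounded and convex.

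At a point of $A\cap A'$, the odd coefficients give $2^{-j}\sum_kt_k/k\le2\cdot2^{-(2j-1)}$ for all $j$, where $t$ describes the component in $D'$. This forces $t=0$. Thus $A\cap A'=Q$.

Let $z^{**}\notin Z$ be a weak\* cluster point of $(e_{2k})$. Then $z^{**}+Q\subset\overline A^{\,*}\cap\overline{A'}^{\,*}$, which proves (i). Since $Q$ is symmetric and has dense span, we also obtain
$$\langle z^{**},z^*\rangle<\min\Big\{\sup_Az^*,\ \sup_{A'}z^*\Big\}\quad\text{for every nonzero }z^*\in Z^*.\tag{3.1}$$
Fix $u^*\in Z^*$ and $c$ with $\sup_Qu^*<c<\langle z^{**},u^*\rangle$.

For a nonempty closed bounded convex set $G\subset Z$ that misses $A$, define
$$G^\sharp=\bigcup_{s\ge0}\big((1+s)G-sA\big).$$
This set misses $A$, and $\operatorname{co}(A\cup\{z\})$ meets $G$ exactly when $z\in G^\sharp$. Moreover, $G^\sharp$ is the increasing union of the $\sigma$-convex sets $\operatorname{co}\big(G\cup((1+m)G-mA)\big)$, $m\in\mathbb N$. By Theorem 0.3, it is either meager in $Z$ or a convex set with nonempty interior.

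In the second case, some nonzero $z_G^*$ satisfies $\sup_Az^*_G\le\inf_{G^\sharp}z_G^*$. By (3.1), the inequality $\langle\,\cdot\,,z_G^*\rangle<\sup_Az^*_G$ then defines a weak\* neighborhood of $z^{**}$ that misses $G^\sharp$. The same construction applies with $A'$ in place of $A$.

Let $\nu$ range over the pairs $(\mathcal G,\mathcal G')$ of finite families of such sets, missing $A$ and $A'$ respectively, and order these pairs by inclusion. Given $\nu$, intersect
$$\{z\in Z:\|z\|<2,\ \langle z,u^*\rangle>c\}$$
with the finitely many neighborhoods just found. The result is norm open in $Z$, and it is nonempty because it contains some $e_{2k}$. By Baire's theorem it contains a point $z_\nu$ outside the finitely many remaining sets $G^\sharp$, which are meager. Put
$$A_\nu=\operatorname{co}(A\cup\{z_\nu\}),\qquad A'_\nu=\operatorname{co}(A'\cup\{z_\nu\}).$$
Then (ii) holds by construction, and (iii) holds with the set $\{z\in Z:\|z\|\le2,\ \langle z,u^*\rangle\ge c\}$. $\square$

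**Theorem 3.4.** *For a Banach space $X$, the following statements are equivalent. In (ii) and (iii), all functions belong to $\mathcal E(X)$ and $f+g$ is assumed proper.*

(i) *$X$ is reflexive.*

(ii) *Whenever sequences $f_n$ and $g_n$ converge to $f$ and $g$ pointwise and in the slice topology, $f_n+g_n$ slice converges to $f+g$.*

(iii) *Whenever nets $f_\nu$ and $g_\nu$ converge stably to $f$ and $g$, the net $f_\nu+g_\nu$ slice converges to $f+g$.*

*Moreover, Corollary 2.7 fails for nets in every nonreflexive space.*

*Proof.* If $X$ is reflexive, (0.2) always holds, and Proposition 3.1(i) together with (2.1) gives (ii) and (iii).

Otherwise take the sets of Lemma 3.3, and put $f=\delta_A$ and $g=\delta_{A'}$. By part (i) of that lemma, (0.2) fails. Proposition 3.1(ii) then shows that statement (ii) fails.

Next we show that $\delta_{A_\nu}$ converges stably to $\delta_A$. Let $h$ be admissible, $\eta>(\delta_A+h)^*(x^*)$ and $\rho>0$. The closed bounded convex set
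$$\{x\in\rho\mathcal B:h(x)\le\langle x,x^*\rangle-\eta\}$$
misses $A$, so it eventually misses $A_\nu$. This gives (L) for $\delta_{A_\nu}+h$, and (2.1) applies because $A_\nu\supset A$. Likewise $\delta_{A'_\nu}$ converges stably to $\delta_{A'}$. By Lemma 3.3(iii), their sum does not slice converge to $\delta_{A\cap A'}$. Thus (iii) fails.

By Lemma 3.3(ii) and (iii), the same nets satisfy the assumptions of Corollary 2.7 but not its conclusion. $\square$

**4. Applications.** We return to the approximation of saddle points. The space $X$ is an arbitrary Banach space, and we do not assume that it has a predual.

*Convex programming*

Consider the problem
$$(P)\qquad\text{minimize } f^0(x)\quad\text{subject to}\quad f^i(x)\le0,\quad i=1,\dots,m,$$
where $f^0,\dots,f^m\in\mathcal E(X)$. These functions may take the value $+\infty$, and their domains may have empty interiors. Let $v$ be the infimum in $(P)$. The perturbation function on $X\times\mathbb R^m$ and the Lagrangian are
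$$F(x,u)=\begin{cases}f^0(x)&\text{if }f^i(x)\le u_i\text{ for }i=1,\dots,m,\\+\infty&\text{otherwise,}\end{cases}\qquad K(x,y)=\inf_u\{F(x,u)-\langle u,y\rangle\}.$$
Thus $K(x,y)=f^0(x)-\sum_{i\ge1} y_if^i(x)$ when $y\le0$ and $x\in E=\bigcap_{i\ge0}\operatorname{dom}f^i$. We define $(P_n)$, $v_n$, $F_n$ and $K_n$ in the same way from functions $f^i_n\in\mathcal E(X)$.

**Theorem 4.1.** *Suppose that $f^i_n$ converges stably to $f^i$ for $i=0,\dots,m$, and that $E\neq\emptyset$.*

(i) *$F_n$ slice converges to $F$.*

(ii) *Suppose also that some $a\in E$ satisfies $f^i(a)<0$ for $i\ge1$, and that $(x_n,y_n)$ are saddle points of $K_n$ with $(x_n)$ bounded. Then $v_n\to v\in\mathbb R$, the sequence $(y_n)$ is bounded, and each of its cluster points $y$ satisfies $\inf_xK(x,y)=v$. Furthermore, $\operatorname{co}(\overline{\operatorname{co}}\{x_n\}\cup\{a\})$ contains a minimizing sequence of feasible points of $(P)$.*

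*Proof.* (i) Let $(x,u)\in\operatorname{dom}F$, and put $u_{n,i}=\max\{u_i,f^i_n(x)\}$. By (2.1), $u_n\to u$ and $F_n(x,u_n)\to F(x,u)$. This gives (R).

If (L) fails, there are $(x^*,y)$, $\eta>F^*(x^*,y)$ and a bounded sequence $(x_k,u_k)$ with
$$F_{n_k}(x_k,u_k)<\langle x_k,x^*\rangle+\langle u_k,y\rangle-\eta.$$
We may assume that $u_k\to u$ and $\langle x_k,x^*\rangle\to c$. Apply Lemma 2.2(i) to tails of $(x_k)$, with $\theta$ and $\varepsilon$ tending to zero. We obtain points $z_j\in E$ with $\langle z_j,x^*\rangle\to c$ and
$$\limsup_jf^0(z_j)\le c+\langle u,y\rangle-\eta,\qquad\limsup_jf^i(z_j)\le u_i\quad(i\ge1).$$
Put $w_{j,i}=\max\{u_i,f^i(z_j)\}$. Then $w_j\to u$, and
$$F^*(x^*,y)\ge\limsup_j\{\langle z_j,x^*\rangle+\langle w_j,y\rangle-f^0(z_j)\}\ge\eta,$$
a contradiction.

(ii) For large $n$, the saddle point property says that $x_n$ is feasible for $(P_n)$, that $y_n\le0$, and that
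$$v_n=f_n^0(x_n)\le K_n(x,y_n)\quad\text{for all }x.\tag{4.1}$$
By (L), the sequence $(v_n)$ is bounded below. Taking $x=a$ in (4.1) and using pointwise convergence, we see that $(y_n)$ and $(v_n)$ are bounded.

Consider any subsequence along which $y_n\to y$ and $v_n\to\bar v$. Passing to the limit in (4.1) for $x\in E$ gives
$$\bar v\le\inf_xK(x,y)\le v.$$
Now let $0<\theta<1$, and choose $\varepsilon\in(0,\theta)$ with $\theta f^i(a)+\varepsilon<0$ for all $i\ge1$. Apply Lemma 2.2(i) to a tail of the subsequence, with $\alpha_0=\bar v+\varepsilon$ and $\alpha_i=0$ for $i\ge1$. We obtain a feasible point $z=\theta a+(1-\theta)x$, where $x\in\overline{\operatorname{co}}\{x_n\}$, such that
$$f^0(z)\le\theta f^0(a)+(1-\theta)\bar v+2\varepsilon.$$
Letting $\theta\to0$ gives $v\le\bar v$ and the required minimizing sequence. Hence $\bar v=\inf_xK(x,y)=v$ for every such subsequence, and the remaining assertions follow. $\square$

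REMARK. Slice and pointwise convergence cannot replace stable convergence in Theorem 4.1. With the sets of (0.1), take $m=1$ and
$$f_n^0(x)=f^0(x)=\delta_{B\cap\mathcal B}(x)-\sum_kx_k,\qquad f_n^1=\delta_{A_n}-1,\qquad f^1=\delta_A-1.$$
The point $a=0$ satisfies the assumption in (ii), and $(e_n,0)$ is a saddle point of $K_n$. However, $v_n=-1$ for every $n$, while $v=0$.
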